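# Limits of sample discarding for moving targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertovec, Margellos and Prandini learn a moving polytope from $m$ samples by minimizing disagreements with a mixed integer linear program (MILP). In a planar example they discard 95% of the samples before solving it, and they suggest that this may extend to other polytopes. We determine how far it extends. Let the average target change be at most $\bar\mu$, and require the retained samples to preserve the optimal value up to a factor $1-\varepsilon$, with $0\le\varepsilon\le 1/2$, and an additive $o(m)$. In the worst case over distributions and targets, the fraction of samples that must be retained is $\Theta(\bar\mu)$ for intervals and half-planes, even when $\varepsilon=0$. It is $\Theta_n(\min\{1,\bar\mu\varepsilon^{2-n}\})$ for half-spaces in $\mathbb R^n$, $n\ge3$, and $1-2\varepsilon+O(\bar\mu)$ when at least two facets are allowed and $n\ge2$. In these last two cases it equals one at $\varepsilon=0$. For any class of finite VC dimension and $\varepsilon>0$, the fraction tends to $0$ or to $1-2\varepsilon$ as $\bar\mu\to0$, according to whether a Helly number of the class is finite or infinite.

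## 1 Introduction

Randomized methods in control lead to optimization programs with one constraint per sample. In a convex scenario program, a few support constraints determine the solution and the others are redundant [3]. When the labeling mechanism moves, the samples are usually inconsistent, and one minimizes the number of disagreements instead [2]. Vertovec, Margellos and Prandini [1] give a probably approximately correct guarantee for this rule and formulate it as a MILP for convex polytopes.

The MILP has binary variables for every sample. In the emergency braking study of [1], the hypothesis is a half-plane of fixed slope, and a geometric rule removes 95% of the samples without changing the optimum. The authors observe that similar rules may exist for more general polytopes, and leave this open.

The closest earlier results concern arbitrary labels. If every inconsistent set of samples has an inconsistent subset of size at most $s$, then $O(k^{s-1})$ samples preserve an optimal value $k$. This follows from the theory of critical hypergraphs [4,5], which underlies Helly theorems with tolerance [6] and has been applied to scenario programs [7]. Related questions appear for positive spanning sets [8,9] and lossy kernels [10]. For a moving target, however, $k$ typically grows linearly in $m$, so these bounds exceed $m$ once $s\ge3$. We study the retained *fraction* instead, and use the fact that every label comes from a member of the hypothesis class.

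Section 2 formulates the problem. All bounds are worst-case over distributions and targets, and allow an additive $o(m)$ loss in value. The contributions are as follows.

1. In Section 3 we prove a dichotomy for classes of finite Vapnik–Chervonenkis (VC) dimension. Half of the optimal value can always be preserved with a fraction $2\bar\mu$ of the samples. If the Helly number of the class is finite, any fixed proportion $1-\varepsilon<1$ can be preserved with a fraction $O(\bar\mu)$. Otherwise, a fraction $1-2\varepsilon$ is needed however slowly the target moves.
2. In Section 4 we determine the fraction for polytopes of every dimension and number of facets. Preserving the full value takes a fraction at most $35\bar\mu$ on the line and for half-planes of arbitrary slope. In every other case it can take all but $o(m)$ samples.

Section 5 returns to the case study, and Section 6 concludes.

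## 2 Discarding samples of moving targets

### 2.1 Problem statement

Samples $x_1,\dots,x_m$ are drawn independently from a distribution $\mathbb P$ on a domain $X$, and $x_i$ receives the label $f_i(x_i)\in\{0,1\}$. The targets $f_1,\dots,f_{m+1}$ are fixed before sampling. We write $\mathrm{er}(f,g)=\mathbb P\{f\ne g\}$ and make the usual measurability assumptions.

**Assumption 1.** All targets and hypotheses belong to a class $\mathcal H$ of finite VC dimension $d$.

**Assumption 2.** The average target change $\mu=\frac1m\sum_{i=1}^m\mathrm{er}(f_i,f_{m+1})$ is at most $\bar\mu\in(0,1/4)$.

In [1], $\mu$ is also bounded away from zero. Our upper bounds do not need this, and each of our examples has $\mu>0$.

For $S\subseteq\{1,\dots,m\}$, let
$$k(S)=\min_{h\in\mathcal H}|\{i\in S:h(x_i)\ne f_i(x_i)\}|,\qquad k=k(\{1,\dots,m\}).$$
Thus $k$ is the minimal disagreement that the MILP is designed to compute, and $k(S)\le k$ is the value after discarding the samples outside $S$.

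Suppose the discarded samples are redundant, in the sense that some solution of the reduced program labels all of them correctly. Then $k(S)=k$. The rule of [1], which keeps the band between two extreme thresholds, is of this kind. More generally, $k(S)$ is the lower bound on $k$ that the reduced program certifies. A small random subsample can yield a good hypothesis, but its value shrinks with its size.

**Definition 1 (retention ratio).** For $\varepsilon\in[0,1/2]$, let $R(\bar\mu,\varepsilon)$ be the infimum of the numbers $\rho$ with the following property. For all $\eta,\delta>0$ there is $m_0$ such that, for all $m\ge m_0$, all $\mathbb P$ and all targets satisfying Assumptions 1 and 2, with probability at least $1-\delta$ some $S$ satisfies
$$|S|\le\rho m,\qquad k(S)\ge(1-\varepsilon)k-\eta m .$$

**Problem 1.** Determine $R(\bar\mu,\varepsilon)$.

A lower bound on $R$ applies to every discarding rule, whatever its running time and even if it knows the targets.

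### 2.2 Mathematical preliminaries

We use four standard results.

- *Sauer's lemma* [13]. The class $\mathcal H$ induces at most $(m+1)^d$ labelings of $m$ points.
- *The Azuma–Hoeffding inequality* [14]. A martingale whose differences have conditional ranges of lengths $l_i$ deviates by at least $t$ with probability at most $2\exp(-2t^2/\sum l_i^2)$.
- *The packing bound* [15]. For $\theta>0$ there is a finite $M(d,\theta)$ such that, under any finitely supported distribution, $\mathcal H$ splits into at most $M(d,\theta)$ parts within which any two hypotheses disagree with probability at most $\theta$.
- *The centerpoint theorem* [13]. For a finitely supported distribution on $\mathbb R^e$, there is a point such that every half-space containing it has mass at least $1/(e+1)$.

For labeled points $(x_j,c_j)$ with weights $r_j\ge0$, write
$$\varphi_r(h)=\sum_jr_j\mathbf 1\{h(x_j)\ne c_j\},\qquad \kappa(r)=\min_{h\in\mathcal H}\varphi_r(h),\qquad |r|=\sum_jr_j .$$

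Given the targets and the points $x_1,\dots,x_m$, let $c_j$ be the majority of $f_1(x_j),\dots,f_m(x_j)$, with ties broken arbitrarily. Let $q_j\le1/2$ be the fraction of these values that differ from $c_j$. Put
$$\omega_j=1-2q_j,\qquad Q=\sum_jq_j,\qquad L=Q+\kappa(\omega).$$
For every $h$,
$$\sum_j\frac1m\sum_{i=1}^m\mathbf 1\{h(x_j)\ne f_i(x_j)\}=Q+\varphi_\omega(h). \tag{1}$$
Since the targets belong to $\mathcal H$,
$$\kappa(\omega)\le\frac1m\sum_{i=1}^m\varphi_\omega(f_i)=\sum_j\omega_jq_j\le Q. \tag{2}$$
This is the familiar factor-two comparison between a randomly drawn label and the majority label [16].

The first proposition turns weights into a subset of the samples. Set
$$\Delta=2\sqrt{m\ln\big(8(m+1)^d/\delta\big)}.$$

**Proposition 1.** *Let $A,B\ge0$. Suppose that for all targets and points there is $0\le r\le\omega$ with*
$$\kappa(r)\ge\kappa(\omega)-\varepsilon L,\qquad 2Q+|r|\le Am+BL .$$
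*Then, with probability at least $1-\delta$, some $S$ satisfies*
$$k(S)\ge(1-\varepsilon)k-2\Delta,\qquad |S|\le(A+B\mu)m+(B+1)\Delta. \tag{3}$$
*In particular, $R(\bar\mu,\varepsilon)\le A+B\bar\mu$.*

*Proof.* Label $x_j$ by $f_{\sigma(j)}$, where $\sigma$ is an independent uniform permutation. Up to order, this leaves the law of the labeled sample unchanged.

Condition on the points and choose $r$. Keep sample $j$ if its label differs from $c_j$. Otherwise keep it with probability $(q_j+r_j)/(1-q_j)\le1$, using independent coins. Then $|S|$ has mean $2Q+|r|$. The number of errors of $h$ has mean $Q+\varphi_r(h)$ on $S$, and mean $Q+\varphi_\omega(h)$ on the whole sample.

Expose first $\sigma(1),\dots,\sigma(m)$ and then the coins. A transposition changes each of these counts by at most $2$, and a coin changes it by at most $1$. Each count therefore deviates from its mean by $\Delta$ or more with probability at most $2e^{-2\Delta^2/(5m)}$. Moreover, $L\le Q+\varphi_\omega(f_{m+1})$. By (1), the right side is a sum of $m$ independent $[0,1]$-valued variables of mean $\mu$.

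A union bound over at most $(m+1)^d+3$ events shows that, with probability at least $1-\delta$,
$$k(S)\ge Q+\kappa(r)-\Delta,\qquad k\le L+\Delta,$$
$$|S|\le2Q+|r|+\Delta,\qquad L\le\mu m+\Delta .$$
These inequalities give (3). ∎

Suitable weights will come from the following property.

**Definition 2 (depth function).** A map $\beta:(0,1]\to(0,1]$ is a *depth function* for $\mathcal H$ if the following holds. Take any finite weighted set of labeled points, $\gamma\in(0,1]$, $K>0$, and a finitely supported distribution $\lambda$ on $\mathcal H$ with $\varphi_r\le K$ on its support. Put $a_j=\lambda\{g:g(x_j)\ne c_j\}$. Then some $h\in\mathcal H$ has $\varphi_r(h)\le(1+\gamma)K$ and errs only at points with $a_j\ge\beta(\gamma)$.

**Proposition 2.** *If $\beta$ is a depth function and $\varepsilon>0$, then for any weights $\omega$ there is $0\le r\le\omega$ with*
$$\kappa(r)\ge(1-\varepsilon)\kappa(\omega),\qquad |r|\le4\kappa(\omega)\sum_{i=1}^{\lceil\log_2(1/\varepsilon)\rceil}\frac{2^{-i}}{\beta(2^{-i})}. \tag{4}$$

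*Proof.* For $i\ge1$, let $\Lambda_i=2/\beta(2^{-i})$, and let $r^i$ maximize $\Lambda_i\kappa(r)-|r|$ over $0\le r\le\omega$. There are finitely many labelings, so the minimax theorem applies. It gives a distribution $\lambda$ on minimizers of $\varphi_{r^i}$ such that $r^i$ maximizes $\sum_jr_j(\Lambda_ia_j-1)$. Hence $r^i_j=\omega_j$ whenever $a_j\ge\beta(2^{-i})$.

For any $K>\kappa(r^i)$, Definition 2 now gives $h$ with
$$\kappa(\omega)\le\varphi_\omega(h)=\varphi_{r^i}(h)\le(1+2^{-i})K .$$
Thus $\kappa(r^i)\ge(1-2^{-i})\kappa(\omega)$. This also holds for $i=0$ with $r^0=0$. By optimality of $r^i$,
$$|r^i|-|r^{i-1}|\le\Lambda_i\big(\kappa(r^i)-\kappa(r^{i-1})\big)\le\Lambda_i2^{1-i}\kappa(\omega).$$
Summing over $i$ proves (4). ∎

## 3 Discarding for general classes

### 3.1 Main result

Call a finite set of labeled points *inconsistent* if no $h\in\mathcal H$ labels all of them correctly. The *Helly number* $s$ of $\mathcal H$ is the supremum of the sizes of its minimal inconsistent sets. This is the hollow star number of [12], a version of the coVC dimension of [11].

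**Theorem 1.** *Let $\mathcal H$ have finite VC dimension $d$ and Helly number $s$, and let $\varepsilon\in[0,1/2]$.*

1. *For every such class, $R(\bar\mu,\varepsilon)\le1-2\varepsilon+4\varepsilon\bar\mu$.*
2. *If $s=\infty$, then $R(\bar\mu,\varepsilon)\ge1-2\varepsilon$.*
3. *If $s<\infty$ and $\varepsilon>0$, then $R(\bar\mu,\varepsilon)\le C\bar\mu$, where $C$ depends only on $d$, $s$ and $\varepsilon$.*

*Proof. Part 1.* Take $r=(1-2\varepsilon)\omega$. By (2), $\kappa(\omega)-\kappa(r)=2\varepsilon\kappa(\omega)\le\varepsilon L$. Also $2Q+|r|=(1-2\varepsilon)m+4\varepsilon Q$. Apply Proposition 1.

*Part 2.* Let $(\xi_j,c_j)$, $j=1,\dots,N$, be a minimal inconsistent set with $N\ge3$. Its points are distinct, and for each $j$ some $g_j\in\mathcal H$ errs exactly at $\xi_j$. Let $\mathbb P$ be uniform on these points. Let the targets cycle through $g_1,\dots,g_N$, with $m$ a multiple of $N$ and $f_{m+1}=g_1$. Then $\mu=2(N-1)/N^2$, which is at most $\bar\mu$ for large $N$.

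At each point, a fraction $1/N$ of the targets disagrees with $c_j$. Every hypothesis disagrees with some $c_j$, so its expected number of errors is at least $\mu m$, with equality for each $g_j$. By the law of large numbers, $k=\mu m+o(m)$ in probability.

A sample at $\xi_j$ with label $c_j$ is misclassified by exactly one of $g_1,\dots,g_N$. There are $m/N+o(m)$ other samples. Averaging over the $g_j$ gives, simultaneously for all $S$,
$$k(S)\le\frac{|S|+m}{N}+o(m).$$
Hence $R(\bar\mu,\varepsilon)\ge2(1-\varepsilon)(N-1)/N-1$. Let $N\to\infty$.

*Part 3.* By Propositions 1 and 2, it suffices to find a depth function that depends only on $d$ and $s$. Use the notation of Definition 2. Put $I=\lceil4s/\gamma\rceil$, $\beta_0=1$ and
$$M_i=M\Big(d,\frac{\gamma\beta_i}{2s}\Big),\qquad \beta_{i+1}=\min\Big\{\frac{\beta_i}2,\frac1{2sM_i}\Big\}.$$
We show that $\beta(\gamma)=\beta_I$ works.

Since $\sum_jr_ja_j\le K$, there is $i<I$ such that $J=\{j:\beta_{i+1}\le a_j<\beta_i\}$ satisfies $\sum_Jr_ja_j\le\gamma K/(4s)$. The set $J'=\{j:a_j\ge\beta_i\}$ has weight at most $K/\beta_i$. The packing bound therefore splits $\mathcal H$ into at most $M_i$ parts, within which any two hypotheses disagree on weight at most $\gamma K/(2s)$ of $J'$.

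The parts of $\lambda$-mass at least $1/(2M_i)$ have total mass at least $1/2$. Conditioning $\lambda$ on a suitable one of them gives error probabilities $a'_j$ with $\sum_Jr_ja'_j\le\gamma K/(2s)$.

We now use the projection step of [12]. By a union bound, any $s$ points with $a'_j<1/s$ are labeled correctly by some hypothesis. Hence a single $h\in\mathcal H$ labels all such points correctly. Every error of $h$ thus has $a_j'\ge1/s$, and so $a_j\ge1/(2sM_i)\ge\beta_{i+1}\ge\beta_I$. In particular, all errors of $h$ lie in $J\cup J'$, and those in $J$ weigh at most $\gamma K/2$.

Finally, fix $g$ in the support of the conditional distribution. The errors of $g$ weigh at most $K$. Over the other points of $J'$ we have $\sum r_ja'_j\le\gamma K/(2s)$, so the errors of $h$ among them weigh at most $\gamma K/2$. Altogether, $\varphi_r(h)\le(1+\gamma)K$. ∎

**Remark 1 (the threshold one half).** For every class, $R(\bar\mu,1/2)\le2\bar\mu$. When $s=\infty$, no larger proportion of the value can be preserved with a fraction that vanishes with $\bar\mu$. The rule in Part 1 is then optimal up to $4\varepsilon\bar\mu$. It balances the two labels at each location and thins the remaining samples uniformly.

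## 4 Convex polytopes

Let $X\subset\mathbb R^n$ be compact with nonempty interior. As in [1], let $\mathcal H$ consist of the indicators of nonempty sets defined by at most $n_f$ non-strict linear inequalities. These sets may be unbounded. The examples below are placed inside $X$ by an affine map.

**Theorem 2.** *Let $\varepsilon\in[0,1/2]$.*

1. *If $n=1$, or $n=2$ and $n_f=1$, then*
$$\bar\mu/2\le R(\bar\mu,\varepsilon)\le35\bar\mu .$$
2. *If $n\ge3$ and $n_f=1$, then $R(\bar\mu,0)=1$. For $\varepsilon>0$ there are $c_n,C_n>0$, depending only on $n$, with*
$$c_n\min\{1,\bar\mu\varepsilon^{2-n}\}\le R(\bar\mu,\varepsilon)\le C_n\min\{1,\bar\mu\varepsilon^{2-n}\}.$$
3. *If $n\ge2$ and $n_f\ge2$, then*
$$1-2\varepsilon\le R(\bar\mu,\varepsilon)\le1-2\varepsilon+4\varepsilon\bar\mu .$$

The bound $R\ge\bar\mu/2$ holds in all cases. Alternate between two targets, put mass $2\bar\mu$ at a point where they differ, and put the remaining mass where they agree. Then $k=\bar\mu m+o(m)$, while $|S|\ge k(S)$.

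The rest of the proof occupies this section, except for the case $n=1$, which is in the Appendix.

### 4.1 Two or more facets

By Theorem 1, it suffices to show that $s=\infty$. We use a cyclic configuration of a kind familiar from piercing problems.

Let $t\ge1$ and $N=n_ft+1$. Give label $0$ to the vertices $v_1,\dots,v_N$ of a regular polygon inscribed in the unit circle. Give label $1$ to the midpoints of the chords $v_iv_{i+t}$, with indices modulo $N$. These midpoints lie on the circle of radius $\cos(\pi t/N)>0$.

An open half-plane that contains $t+1$ vertices contains some pair $v_i,v_{i+t}$, and hence a midpoint. So $n_f$ inequalities satisfied by all midpoints exclude at most $n_ft<N$ vertices. The set is therefore inconsistent.

After one vertex is removed, the others split into $n_f$ blocks of $t$ consecutive vertices. Each block is cut off by a tangent to the inner circle, so the remaining set is consistent. Every inconsistent subset thus contains all $N$ vertices, and $s\ge N$. For $n>2$, place the configuration in a plane. ∎

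### 4.2 Half-spaces

Identify the half-space $\{x:a^\top x+b\le0\}$ with $u=(a,b)\in\mathbb R^{n+1}$. For a labeled point $(x_j,c_j)$, put
$$\ell_j(u)=(2c_j-1)(a^\top x_j+b),\qquad H_j=\{u:\ell_j(u)\ge0\}.$$
Call $u$ *generic* if no $\ell_j(u)$ vanishes. Every labeling of the points by a half-space has a generic representative, obtained by slightly decreasing $b$. A generic $u$ errs at $j$ exactly when $u\in H_j$. For arbitrary $u$, a nearby generic point errs only at indices $j$ with $u\in H_j$. Hence
$$\sum_jr_j\mathbf 1\{u\in H_j\}\ge\kappa(r)\quad\text{for all }u. \tag{5}$$

Fix a simplex in $\mathbb R^{n+1}$ with the origin in its interior. By scaling, we place every representative on one of its $n+2$ facets. The affine hull of a facet is called a *chart*.

The upper bound rests on the next lemma, in which the empty set and the whole space count as half-spaces.

**Lemma 1.** *Let $\psi=\sum_Hr_H\mathbf 1_H$ be a finite nonnegative combination of open half-spaces in an affine space of dimension $e\ge1$. Let $\lambda$ be a finitely supported distribution with $\psi\le K$ on its support. Let $t>0$ and $K^*\ge K+et$. Then there is a point $z$ with $\psi(z)\le K+(e-1)t$ such that every open half-space $G\ni z$ satisfies*
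$$\lambda(G)\ge\frac{(t/K^*)^{e-1}}{(e+1)!}.$$

*Proof.* We use induction on $e$. For $e=1$, take a median in the support.

For $e\ge2$, let $z_0$ be a centerpoint of $\lambda$. Then $\psi(z_0)\le(e+1)\int\psi\,d\lambda\le(e+1)K$. If $\psi(z_0)\le K+t$, take $z=z_0$.

Otherwise, the segment from any support point $u$ to $z_0$ enters half-spaces of total weight more than $t$. Let $u$ *select* these in order of entry, until their weight first reaches $t$. If $u$ selects $H$, let $u_H$ be the point where the segment meets $\partial H$. Since the half-spaces are open, $\psi(u_H)\le K+t$.

Every selected half-space contains $z_0$, and $\sum_Hr_H\lambda\{u:u\text{ selects }H\}\ge t$. So some $H$ is selected with probability at least $t/((e+1)K^*)$. Condition $\lambda$ on this event and map it to $\partial H$ by $u\mapsto u_H$. The induction hypothesis, with $K+t$ in place of $K$, gives a point $z\in\partial H$ with $\psi(z)\le K+(e-1)t$.

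Let $G\ni z$. If $z_0\in G$, then $\lambda(G)\ge1/(e+1)$. If $z_0\notin G$, then $u_H\in G$ implies $u\in G$, and so
$$\lambda(G)\ge\frac{t}{(e+1)K^*}\cdot\frac{(t/K^*)^{e-2}}{e!}.\qquad∎$$

*Upper bound in Part 2.* In Definition 2, condition $\lambda$ on a facet of mass at least $1/(n+2)$. In its chart, enlarge each $H_j$ to an open half-space, so slightly that no support point changes membership. Apply Lemma 1 with $e=n$, $t=\gamma K/n$ and $K^*=2K$, and take a generic point near $z$. This shows that
$$\beta(\gamma)=\frac1{(n+2)!}\Big(\frac\gamma{2n}\Big)^{n-1}$$
is a depth function. For $n\ge3$, the sum in (4) is $O_n(\varepsilon^{2-n})$. Proposition 1 and the trivial bound $R\le1$ complete the proof. ∎

*Lower bounds in Part 2.* Fix an integer $\nu\ge1$ and put $T=\nu+n-1$. Let $e_1,\dots,e_n$ be the coordinate vectors. The *positive* points are
$$p_{l,i}=e_l/i^2,\qquad 1\le l\le n,\quad 1\le i\le\nu .$$
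For each vector $\mathbf i=(i_1,\dots,i_n)$ of positive integers with sum $T$, there is a *negative* point
$$y_{\mathbf i}=\sum_l\frac{i_l}{T}\,p_{l,i_l}=\Big(\frac1{Ti_1},\dots,\frac1{Ti_n}\Big).$$
The number of negative points is $N=\binom{\nu+n-2}{n-1}\ge\max\{\nu,\nu^{n-1}/(n-1)!\}$.

We claim that every convex set misclassifies at least $\nu$ of these points. Suppose it excludes $t_l$ positive points on axis $l$, with $\sum_lt_l<\nu$. For each $l\ge3$, choose an included point $p_{l,i_l}$ with $i_l\le t_l+1$. At least $\nu-\sum_{l\ge3}t_l$ pairs $(i_1,i_2)$ complete these indices to sum $T$. Each excluded point on the first two axes occurs in at most one pair. By convexity, the set contains at least $\nu-\sum_lt_l$ negative points, which proves the claim.

Two families of half-spaces make exactly $\nu$ errors.

- The half-space $g_l$ on which the $l$th coordinate is nonpositive errs exactly at the positive points on axis $l$.
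- The half-space $h_{\mathbf i}=\{x:(i_1^2,\dots,i_n^2)\,x\le1\}$ excludes $\sum_l(i_l-1)=\nu-1$ positive points. It contains $y_{\mathbf i'}$ if and only if $\sum_li_l^2/i'_l\le T$. By the Cauchy–Schwarz inequality, this happens only for $\mathbf i'=\mathbf i$.

Let the targets cycle through $g_1,\dots,g_n$, with $m$ a multiple of $n$ and $f_{m+1}=g_1$. Give each negative point mass $w$ and each positive point mass $nw/(n-2)$. Put any remaining mass at the origin, which all $g_l$ and $h_{\mathbf i}$ contain.

A negative point always receives label $0$, and a positive point receives label $0$ a fraction $1/n$ of the time. So a hypothesis that misclassifies $j$ of these points and contains the origin has expected error frequency $n\nu w/(n-2)+jw$. Excluding the origin cannot lower this. All $g_l$ and $h_{\mathbf i}$ therefore attain the minimum, which equals
$$\mu=\frac{2n-2}{n-2}\,\nu w\le4\nu w .$$

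In probability, both $k$ and the number of errors of $h_{\mathbf i}$ are $\mu m+o(m)$. The errors of $h_{\mathbf i}$ include all samples at $y_{\mathbf i}$. Thus a set with $k(S)\ge(1-\varepsilon)k-\eta m$ omits at most $(\varepsilon\mu+\eta+o(1))m$ samples at each negative point. Whenever $\mu\le\bar\mu$, it follows that
$$R(\bar\mu,\varepsilon)\ge Nw(1-4\varepsilon\nu). \tag{6}$$

For $\varepsilon=0$, leave no mass at the origin and let $\nu\to\infty$. Since $n\ge3$, we have $\mu\to0$ and $Nw\to1$. Hence $R(\bar\mu,0)=1$.

For $0<\varepsilon\le1/8$, take $\nu=\lfloor1/(8\varepsilon)\rfloor\ge1/(16\varepsilon)$ and $w=\min\{\bar\mu/(4\nu),\,1/(N+3n\nu)\}$. The masses sum to at most one, and (6) gives
$$R(\bar\mu,\varepsilon)\ge\frac12\min\Big\{\frac{\bar\mu\,\nu^{n-2}}{4(n-1)!},\frac1{3n+1}\Big\}.$$
For $\varepsilon>1/8$, the bound $R\ge\bar\mu/2$ suffices. ∎

### 4.3 Half-planes

For $n=2$, the sum in (4) is of order $\log(1/\varepsilon)$, which gives nothing at $\varepsilon=0$. We remove the logarithm by using that the labels come from half-planes.

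**Lemma 2.** *Let $n=2$ and $n_f=1$, and let $(x_j,c_j)$ be finitely many labeled points with weights $\omega_j$. Suppose a finitely supported distribution $\pi$ on half-planes errs at each point $j$ with probability $q_j\le11/20$. Call $j$ light if $q_j<1/10$. Then there is $0\le r\le\omega$ with*
$$\kappa(r)=\kappa(\omega),\qquad\sum_{j\text{ light}}r_j\le60\,\kappa(\omega).$$

*Proof.* Write $\kappa=\kappa(\omega)$. Among all $0\le r\le\omega$ with $\kappa(r)=\kappa$, choose one minimizing $|r|$. Every $j$ with $r_j>0$ is misclassified by some minimizer of $\varphi_r$, since otherwise $r_j$ could be decreased.

There are four charts. It suffices to show that the light points misclassified by the minimizers in one chart weigh at most $15\kappa$. Choose a minimal set $V$ of these minimizers, represented generically, that together misclassify all those light points. If $|V|\le12$ we are done, so assume $|V|>12$.

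By minimality, each $v\in V$ has a light index $j(v)$ with $H_{j(v)}\cap V=\{v\}$. Hence $V$ is the vertex set of a convex polygon. For every $j$, the set $A_j=V\setminus H_j$ is an arc of consecutive vertices. When $\emptyset\ne A_j\ne V$, let $A_j^+$ be this arc extended by the next three vertices counterclockwise.

*Step 1: no three arcs $A_j^+$ are pairwise disjoint.* Suppose three are. For each of them, let $v$ be the second of the three added vertices. The three sets $A_j$ and the three singletons $\{v\}$ alternate around the polygon, with at least one vertex between consecutive sets.

The corresponding functionals $-\ell_j$ and $\ell_{j(v)}$ are positive on exactly these sets of vertices. They therefore cut six disjoint caps from the polygon. What remains is a convex polygon that has the six cutting chords as sides, in the same cyclic order.

The side functionals of a convex polygon generate, in cyclic order, the extreme rays of a pointed cone in $\mathbb R^3$. So those that are positive at a given $u\in\mathbb R^3$ form a cyclic interval. Consequently, the number of positive functionals among the three $-\ell_j$ exceeds the number among the three $\ell_{j(v)}$ by at most one. Averaging over $u\sim\pi$ gives
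$$3\cdot\tfrac9{20}\le1+3\cdot\tfrac1{10},$$
which is false.

*Step 2: reduction to chains.* Take an inclusion-minimal arc $A_j^+$. Every other extended arc that meets it contains one of its two end vertices. By Step 1, the extended arcs disjoint from it intersect pairwise. They lie on a path, so they share a vertex. Thus at most three vertices meet all extended arcs.

Add the three predecessors of each of these vertices. This gives a set $D$, a union of at most three blocks of four consecutive vertices, that meets every nonempty $A_j$.

The set $V\setminus D$ consists of $\rho\le3$ runs of consecutive vertices. Each run, with its two neighbors in $D$, forms a *chain* $v_0,\dots,v_l$ with $l\ge2$. At most $12-2\rho$ vertices belong to no chain. If $H_j$ contains $v_0$ and $v_l$, it contains the whole chain, since otherwise $A_j$ would be nonempty and disjoint from $D$. So every $H_j$ meets a chain in an interval of indices.

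*Step 3: the half-spaces meeting a chain weigh at most $3\kappa$.* For $1\le i\le l-2$, let $z_i$ be the crossing point of the segments $v_0v_{i+1}$ and $v_iv_l$. Such crossings are also used to build weak nets for points in convex position [17]. If $z_i\in H_j$, then $H_j$ contains an endpoint of each segment. So an $H_j$ that misses the chain contains no $z_i$.

Suppose $H_j$ meets the chain in $v_a,\dots,v_b$, and $z_i\in H_j$.

- If $a>0$ and $b<l$, then $a\le i\le b-1$.
- If $a=0$ and $b<l$, then $1\le i\le b$.
- If $a>0$ and $b=l$, then $a\le i+1\le l-1$.
- If $a=0$ and $b=l$, there are only $l-2$ possible values of $i$.

In each case $H_j$ contains more vertices of the chain than points $z_i$. Multiply the difference by $r_j$ and sum over $j$. Each $v_i$ is a minimizer, and (5) holds at each $z_i$. The weight of the half-spaces meeting the chain is therefore at most
$$(l+1)\kappa-(l-2)\kappa=3\kappa .$$

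Each vertex outside the chains accounts for weight at most $\kappa$. The total is at most $(3\rho+12-2\rho)\kappa\le15\kappa$. ∎

*Upper bound in Part 1 for $n=2$.* Apply Lemma 2 to the labels and weights of Section 2.2, with $\pi$ uniform on $f_1,\dots,f_m$. A point that is not light has $\omega_j=1-2q_j\le8q_j$. Using (2),
$$2Q+|r|\le10Q+60\kappa(\omega)\le35L .$$
By Proposition 1, for every $m$ and with probability at least $1-\delta$, some $S$ satisfies
$$|S|\le35\mu m+36\Delta,\qquad k(S)\ge k-2\Delta. \tag{7}$$
In particular, $R(\bar\mu,\varepsilon)\le35\bar\mu$. ∎

## 5 The case study revisited

The braking study of [1] has $\bar\mu=2\%$ and uses a half-plane of fixed slope. By (7), a fraction $O(\bar\mu)$ suffices for half-planes of free slope, under every distribution. The constant 35 has not been optimized.

One more measurement changes the outcome. For $n=3$ and no mass at the origin, the example of Section 4.2 has $\mu=8/(\nu+19)$, which equals $2\%$ for $\nu=381$. Every labeled point that can occur is misclassified by some $g_l$ or $h_{\mathbf i}$. By the argument for (6), a set with $k(S)=k$ omits only $o(m)$ samples as $m\to\infty$. A second facet in the plane has the same effect, by Section 4.1 with $n_f=2$ and $t=50$.

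**Remark 2 (exact preservation).** For half-planes and a fixed $\mathbb P$ supported on $N$ points, the loss $2\Delta$ in (7) can be removed. With probability tending to one, the label frequencies at every point are within $1/100$ of their means over the targets.

At each point, keep the samples with the minority label and equally many with the majority label. Let $\hat Q$ be the total number of minority samples. Apply Lemma 2 to the empirical majority labels, weighted by their surplus counts, and round $r$ up. Here $k=\hat Q+\kappa(\omega)$, and the points that are not light have total surplus at most $10\hat Q$. This gives $k(S)=k$ with $|S|\le60k+N$.

**Remark 3 (finding the subset).** For fixed $n$, $n_f$, $\delta$ and $\eta>0$, the subsets of Proposition 1 can be matched, up to a further loss $2\eta m$, with $O(m)$ operations and no knowledge of the targets.

By the $\eta$-net theorem [13], the labelings of a random subsample of bounded size give, with probability at least $1-\delta$, a bounded list of polytopes with the following property. Every hypothesis differs from some member on at most $\eta m$ samples. The least error count $\hat k$ in the list then lies in $[k,k+\eta m]$.

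Group the samples by their label and by the predictions of the members. A linear program of bounded size finds the fewest samples to keep from the groups so that every member makes at least $(1-\varepsilon)\hat k-\eta m-2\Delta$ errors. Any set satisfying (3) is feasible. After rounding up, the output is larger than such a set by at most a constant, and it has $k(S)\ge(1-\varepsilon)k-2\eta m-2\Delta$. The hidden constants grow rapidly with $1/\eta$.

## 6 Conclusion

Among the polytope classes of [1], the optimal value can be preserved up to $o(m)$ with a fraction $O(\bar\mu)$ of the samples, for all distributions and targets, exactly on the line and for half-planes. For half-spaces in higher dimension, the required fraction grows as $\varepsilon^{2-n}$ when the permitted relative loss $\varepsilon$ decreases, until it is of order one. With two or more facets and $n\ge2$, any proportion of the value above one half requires a fraction of the samples that does not vanish with $\bar\mu$.

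The lower bounds use finitely supported distributions, so better rules may exist under regularity assumptions on $\mathbb P$. We also leave open whether the loss $2\Delta$ in (7) can be removed for arbitrary $\mathbb P$.

## Appendix. The one-dimensional case

Let $n=1$ and write $\kappa=\kappa(\omega)$. As in Lemma 2, choose $r\le\omega$ with $\kappa(r)=\kappa$ such that every point of positive weight is misclassified by a minimizer. Fix one minimizer for each optimal labeling.

For half-lines, the two extreme minimizers of each orientation account for all these errors. Hence $|r|\le4\kappa$.

For intervals, let $W$ be the total weight of the points labeled $1$. Each such point of positive weight is missed by the minimizer with the largest left endpoint or by the one with the smallest right endpoint. Hence $W\le2\kappa$.

An interval containing no point has cost $W$. So inside any minimizer, the weight labeled $0$ is at most the weight labeled $1$. A minimal family of minimizers covering the $0$-labeled points of positive weight covers no point of the line more than twice. Those points therefore weigh at most $2W$, and $|r|\le6\kappa$.

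In both cases (2) gives $2Q+|r|\le4L$, and Proposition 1 yields $R(\bar\mu,\varepsilon)\le4\bar\mu$. ∎

## References

1. N. Vertovec, K. Margellos and M. Prandini. Finite sample learning of moving targets. arXiv:2408.04406.
2. D. P. Helmbold and P. M. Long. Tracking drifting concepts by minimizing disagreements. *Machine Learning* 14, 1994.
3. G. C. Calafiore and M. C. Campi. The scenario approach to robust control design. *IEEE Trans. Automat. Control* 51, 2006.
4. P. Erdős and T. Gallai. On the minimal number of vertices representing the edges of a graph. *Publ. Math. Inst. Hungar. Acad. Sci.* 6, 1961.
5. Zs. Tuza. Critical hypergraphs and intersecting set-pair systems. *J. Combin. Theory Ser. B* 39, 1985.
6. L. Montejano and D. Oliveros. Tolerance in Helly-type theorems. *Discrete Comput. Geom.* 45, 2011.
7. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.
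8. D. A. Marcus. Gale diagrams of convex polytopes and positive spanning sets of vectors. *Discrete Appl. Math.* 9, 1984.
9. R. F. Wotzlaw and G. M. Ziegler. A lost counterexample and a problem on illuminated polytopes. arXiv:0908.1698.
10. F. V. Fomin, T.-N. Le, D. Lokshtanov, S. Saurabh, S. Thomassé and M. Zehavi. Lossy kernelization for (implicit) hitting set problems. *ESA*, 2023.
11. D. M. Kane, R. Livni, S. Moran and A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.
12. O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
13. J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
14. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
15. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.
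16. T. M. Cover and P. E. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13, 1967.
17. B. Chazelle, H. Edelsbrunner, M. Grigni, L. Guibas, M. Sharir and E. Welzl. Improved bounds on weak ε-nets for convex sets. *Discrete Comput. Geom.* 13, 1995.
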